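\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Logarithmically many rounds of adaptivity suffice\\ for single-copy shadow tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptively chosen measurements can reduce the sample complexity of shadow tomography exponentially. A fully adaptive protocol, however, may reconfigure its measurement after each of its $T$ copies, and $T$ can be exponential in the number of qubits.

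We show that for single-copy measurements this much feedback is never needed. Fix any $m$ observables and any class of permitted single-copy measurements. If an adaptive protocol estimates the observables to error $\epsilon$ with $T$ copies, then $O(\log m)$ nonadaptive rounds of $O(T)$ copies each estimate them to error $1.01\epsilon$, whatever the dimension. The reduction is information-theoretic and need not be computationally efficient. The number of rounds is optimal up to a constant factor for some restricted classes of measurements, and up to a factor $O(\log\log m)$ when all single-copy measurements are permitted. Both lower bounds hold even if a polynomial overhead in copies is allowed.
\end{abstract}

\section{Introduction}

An experiment that measures a quantum state one copy at a time is easiest to run in batches. A list of measurements is fixed, the device executes it, and the data are then used to choose the next list. The number of batches, or \emph{rounds}, is a resource in its own right. A nonadaptive protocol has one round, while a fully adaptive protocol may have as many rounds as copies.

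Several tasks are now known to benefit from adaptivity. Chen, Gong, and Zhang~\cite{CGZ24} proved that Pauli shadow tomography with two-copy measurements takes exponentially many copies in one round, although two rounds are sample-efficient~\cite{CGY24,KGKB24}. They asked how sample complexity trades off against the number of rounds. For single-copy measurements, advantages have since been found in tomography of structured states~\cite{Gol26a,Gol26b}, moment estimation~\cite{Liu26}, stabilizer learning~\cite{BEGMS26}, equivalence testing in fidelity~\cite{SST26}, and Gaussian state tomography~\cite{CGYZ26}.

Less is known in the other direction. For single-copy shadow tomography of Pauli observables, one round is optimal up to a logarithmic factor~\cite{CGY24}. For general observables, a two-stage protocol is nearly optimal once the error is so small that a preliminary tomography of the whole state has negligible cost~\cite{CGZhou26}. We know of no comparable result for arbitrary observables at arbitrary precision. This leads to the following question:
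\begin{center}
{\em How many rounds of adaptivity can shadow tomography ever require?}
\end{center}

We study it for single-copy measurements, in the following version of Aaronson's problem~\cite{Aar18}.

\begin{problem}[Single-copy shadow tomography]\label{prob:shadow}
We are given Hermitian matrices $O_1,\dots,O_m$ on $n$ qubits and a class $\cM$ of $n$-qubit measurements. Each copy of an unknown state $\rho$ may be measured once, using a measurement in $\cM$. The goal is to estimate all the values $\tr(O_i\rho)$ to additive error $\epsilon$, with probability at least $2/3$ for every $\rho$.
\end{problem}

\noindent The class $\cM$ may contain all measurements, or only Pauli, Clifford or shallow ones, or any other collection. In a protocol with $r$ \emph{rounds}, the measurements of each round are determined by a random seed and the outcomes of earlier rounds. Our main result is a round reduction that applies to every instance of Problem~\ref{prob:shadow}.

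\begin{theorem}\label{thm:main}
Suppose that an adaptive protocol makes $T$ measurements from $\cM$ and, for every $\rho$ and every $i$, estimates $\tr(O_i\rho)$ to error $\epsilon>0$ with probability at least $2/3$. Let $\eta,\delta\in(0,1]$. Using measurements from $\cM$, one can estimate all $m$ values simultaneously, with probability at least $1-\delta$, in either of the following ways.
\begin{enumerate}
\item[(a)] To error $(1+\eta)\epsilon$, in $O(\eta^{-1}\log(2m/\delta))$ rounds of $O(T\eta^{-1}\log(2/\eta))$ copies each.
\item[(b)] For any $r\ge1$, to error $(1+\eta)m^{1/r}\epsilon$, in $r$ rounds of $O(T\eta^{-1}\log(2mr/\delta))$ copies each.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\noindent For constant $\eta$ and $\delta$, part (a) uses $O(T\log m)$ copies. This is what the usual median trick spends to turn the hypothesis into a simultaneous guarantee. The theorem says that at this price the number of rounds can be made independent of both $T$ and $n$. For example, $O(\log n)$ rounds suffice for any $\poly(n)$ observables under any restriction on single-copy measurements. Part (b) says that, up to the stated overhead, $r$ rounds at error $(1+\eta)\epsilon$ cost no more than full adaptivity at error $\epsilon/m^{1/r}$. We make no claim about running time.

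As a statement about all measurement classes, the theorem has the optimal number of rounds.

\begin{theorem}\label{thm:restricted}
Let $K\ge 8$ be a power of two, let $D\ge2$, and put $m=K^D$. There are $m$ projectors and a class $\cM$ for which an adaptive protocol achieves error $3/K$ with $\poly(K,\log m)$ copies, while every protocol with $r<D$ rounds and error $1/3$ needs at least $m/(2K^{r-1})$ copies.
\end{theorem}

\noindent For fixed $K$, halving the number of rounds from $D$ therefore forces $\sqrt m$ copies. With $\poly(\log m)$ copies, error $1/3$ requires $(1-o(1))\log m/\log K$ rounds. For $K\ge32$, Theorem~\ref{thm:main}(b) with $\eta=1$ achieves this error in $\lceil\log m/\log(K/18)\rceil$ rounds, so the leading constants agree as $K$ grows.

Nearly as many rounds can be necessary when there is no restriction on the measurements.

\begin{theorem}\label{thm:unrestricted}
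Let $\cM$ contain all single-copy measurements. For each fixed $\epsilon\in(0,1/3]$ there is a constant $C$ with the following property. For all integers $r\ge2$ and $b\ge C\log r$, there are $m=2^{br}$ projectors on $n=\Theta_\epsilon(r+b)$ qubits such that $r$ rounds achieve error $\epsilon$ with at most $Crb^C$ copies, while $r-1$ rounds need at least $2^{b/5}/2$ copies to achieve error $1/3$.
\end{theorem}

\noindent Taking $b$ to be a large multiple of $\log r$ shows that any general round reduction with $\poly(T,\log m)$ copies and a constant-factor loss in error must use $\Omega(\log m/\log\log m)$ rounds. Taking $b=r$ gives an $n$-qubit instance that needs $2^{\Omega(n)}$ copies until the number of rounds reaches a threshold linear in $n$, and only $\poly(n)$ copies from then on.

The main step in Theorem~\ref{thm:main} is to construct, for any probability weights on the observables, one nonadaptive experiment that returns a confidence interval for each of them. For every state, each interval is valid with high probability, and the weighted average width is at most about $2\epsilon$. The widths reveal which observables are unresolved, and the next round concentrates on those. Estimates that are merely accurate on average would not be enough. The answer $0$ is accurate for almost all Pauli observables, yet estimating all of them takes $\Omega(2^n)$ single-copy measurements~\cite{CCHL21}.

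The proofs build on several earlier ideas. The duality between two-point testing bounds and estimators of a linear functional goes back to Donoho and Liu~\cite{DL91}; see also~\cite{JN09,PW19}. Rohde and Steinberger~\cite{RS20} used it to show that noninteractive locally private protocols attain the minimax rate for one such functional, which is the closest precedent for the case $m=1$. Choosing an experiment and an estimator together by a minimax argument resembles exploration by optimization~\cite{LS20}. Reweighting the observables and taking medians follows the boosting for queries of Dwork, Rothblum, and Vadhan~\cite{DRV10}, whose booster has access to the true answers. Our lower bounds are pointer-chasing arguments~\cite{NW93}, and Theorem~\ref{thm:unrestricted} hides its pointers with random unitaries, as in information locking~\cite{HLSW04}. Round hierarchies are known in classical property testing~\cite{CG17} and for feed-forward between the qubits of a single copy~\cite{TS26}.

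\section{Proof of the main result}

\subsection{Preliminaries}

Write $o_i(\rho)=\tr(O_i\rho)$. A measurement is a POVM $M=\{M_y\}$, and its outcome distribution on $\rho$ is $p^M_\rho(y)=\tr(M_y\rho)$. A \emph{randomized measurement} draws a label from a known distribution, applies a measurement in $\cM$ determined by the label, and reports both the label and the result. Any number of independent repetitions of a randomized measurement can be made in one round. We write $\E_\rho$ for expectation over the outcome when the measurement is clear. For continuous seeds or outcomes, sums should be read as integrals of densities.

The \emph{triangular discrimination} of two distributions is
\begin{equation}\label{eq:var}
\Delta(p,q)=\sum_y\frac{(p_y-q_y)^2}{p_y+q_y}=\max_{|f|\le1}\Bigl(\E_p[2f-f^2]-\E_q[2f+f^2]\Bigr),
\end{equation}
where $0/0=0$ and the maximum is attained at $f=(p-q)/(p+q)$. In particular $\Delta$ is convex. By Cauchy--Schwarz, $\TV(p,q)^2\le\Delta(p,q)/2$.

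We use the minimax theorem in the following form~\cite{Fan53}. Let $X$ be a compact convex subset of a finite-dimensional space and let $Y$ be a convex subset of a real vector space. If $\Psi:X\times Y\to\mathbb R$ is affine in $x$ and convex in $y$, then
\begin{equation}\label{eq:minimax}
\inf_{y\in Y}\max_{x\in X}\Psi(x,y)=\max_{x\in X}\inf_{y\in Y}\Psi(x,y).
\end{equation}

\subsection{Linearizing an adaptive protocol at one state}

Fix a protocol as in Theorem~\ref{thm:main}. Its \emph{history} consists of the random seed and the outcomes seen so far. Let $P_\rho$ be the distribution of the final history on input $\rho$.

For a known state $\sigma$, define a randomized measurement $M_\sigma$ as follows. Choose $t\in[T]$ uniformly and classically simulate the first $t-1$ steps of the protocol on $\sigma$. Then apply the measurement that the protocol would make next to a real copy. The label consists of $t$ and the simulated history. Put
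\[
\Delta_\sigma(\rho)=\Delta\bigl(p^{M_\sigma}_\rho,\,p^{M_\sigma}_\sigma\bigr).
\]
The next lemma is a version of the approximate chain rule for Hellinger distance~\cite{Jay09}. We include a short proof.

\begin{lemma}\label{lem:chain}
For all states $\rho$ and $\sigma$, we have $\TV(P_\rho,P_\sigma)^2\le 2T\Delta_\sigma(\rho)$.
\end{lemma}

\begin{proof}
Let $H(a,b)=ab/(a+b)$, so that $\Delta(p,q)=2-4\sum_yH(p_y,q_y)$. Consider a partial history with probability $a$ under $\rho$ and $b$ under $\sigma$. Let $p$ and $q$ be the corresponding distributions of the next outcome. We claim that
\begin{equation}\label{eq:step}
\sum_yH(ap_y,bq_y)\ge H(a,b)-b\,\Delta(p,q).
\end{equation}
This is clear if $ab=0$. Otherwise set $\alpha=a/(a+b)$ and $\beta=1-\alpha$. Then
\[
\frac{H(ap_y,bq_y)}{H(a,b)}=\frac{p_yq_y}{\alpha p_y+\beta q_y}
=\beta p_y+\alpha q_y-\frac{\alpha\beta(p_y-q_y)^2}{\alpha p_y+\beta q_y}
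\ge\beta p_y+\alpha q_y-\frac{(p_y-q_y)^2}{p_y+q_y}.
\]
Summing over $y$ and using $H(a,b)\le b$ gives~\eqref{eq:step}.

Before the first measurement, the sum of $H(a,b)$ over histories is $1/2$. The sum of $b\,\Delta(p,q)$ over all histories of lengths $0,\dots,T-1$ is $T\Delta_\sigma(\rho)$. Hence $\Delta(P_\rho,P_\sigma)\le4T\Delta_\sigma(\rho)$, and the lemma follows.
\end{proof}

From now on let $\lambda=72\epsilon T$.

\begin{lemma}\label{lem:twopoint}
For all states $\sigma,\rho,\rho'$ and all $i$,
\[
o_i(\rho)-o_i(\rho')\le2\epsilon+\lambda\bigl(\Delta_\sigma(\rho)+\Delta_\sigma(\rho')\bigr).
\]
\end{lemma}

\begin{proof}
Let $a=o_i(\rho)-o_i(\rho')$. We may assume that $a>2\epsilon$. For $\theta\in(2\epsilon/a,1]$, the states $\tau=\sigma+\theta(\rho-\sigma)$ and $\tau'=\sigma+\theta(\rho'-\sigma)$ satisfy $o_i(\tau)-o_i(\tau')>2\epsilon$. The guarantee of the protocol implies $\TV(P_\tau,P_{\tau'})\ge1/3$. Therefore
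\[
\frac19\le2\,\TV(P_\tau,P_\sigma)^2+2\,\TV(P_{\tau'},P_\sigma)^2
\le4T\bigl(\Delta_\sigma(\tau)+\Delta_\sigma(\tau')\bigr)
\le4T\theta\bigl(\Delta_\sigma(\rho)+\Delta_\sigma(\rho')\bigr).
\]
The second step is Lemma~\ref{lem:chain}, and the third uses convexity and $\Delta_\sigma(\sigma)=0$. Letting $\theta\to2\epsilon/a$ gives $a\le\lambda(\Delta_\sigma(\rho)+\Delta_\sigma(\rho'))$.
\end{proof}

We now dualize this inequality. The result is a pair of measurable bounds on each $o_i$ that hold at every state and are close together at $\sigma$.

\begin{definition}\label{def:scheme}
A \emph{scheme} consists of a randomized measurement and, for each $i\in[m]$ and each sign, a real number $c_i^\pm$ and a function $f_i^\pm$ from outcomes to $[-1,1]$, such that
\begin{equation}\label{eq:valid}
\pm\,o_i(\rho)\le c_i^\pm+\lambda\,\E_\rho\bigl[2f_i^\pm-(f_i^\pm)^2\bigr]\qquad\text{for every state }\rho.
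\end{equation}
Its \emph{gap} for the $i$th observable is
\[
G_i(\rho)=\sum_{\pm}\Bigl(c_i^\pm+\lambda\,\E_\rho\bigl[2f_i^\pm+(f_i^\pm)^2\bigr]\Bigr).
\]
\end{definition}

\noindent The gap is affine in $\rho$, and adding the two inequalities~\eqref{eq:valid} shows that it is nonnegative. The squared terms will absorb the sampling error.

\begin{lemma}\label{lem:local}
For every state $\sigma$ and every $\kappa>0$, there is a scheme with $G_i(\sigma)\le2\epsilon+\kappa$ for all $i$.
\end{lemma}

\begin{proof}
Use the measurement $M_\sigma$, which does not depend on $i$. Fix $i$. For states $\rho,\rho'$ and functions $f,g$ with values in $[-1,1]$, define
\begin{align*}
\Psi(\rho,\rho';f,g)=o_i(\rho)-o_i(\rho')
&-\lambda\bigl(\E_\rho[2f-f^2]-\E_\sigma[2f+f^2]\bigr)\\
&-\lambda\bigl(\E_{\rho'}[2g-g^2]-\E_\sigma[2g+g^2]\bigr).
\end{align*}
This is affine in $(\rho,\rho')$ and convex in $(f,g)$. By~\eqref{eq:var} and Lemma~\ref{lem:twopoint}, $\inf_{f,g}\Psi\le2\epsilon$ for every $(\rho,\rho')$. By~\eqref{eq:minimax}, one pair $(f,g)$ has $\Psi\le2\epsilon+\kappa$ for all $(\rho,\rho')$. Take $f_i^+=f$, $f_i^-=g$, and
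\[
c_i^\pm=\max_\rho\Bigl(\pm\,o_i(\rho)-\lambda\,\E_\rho\bigl[2f_i^\pm-(f_i^\pm)^2\bigr]\Bigr).
\]
Then~\eqref{eq:valid} holds, and $G_i(\sigma)=\max_{\rho,\rho'}\Psi(\rho,\rho';f,g)\le2\epsilon+\kappa$.
\end{proof}

\subsection{Confidence intervals from one round}

Lemma~\ref{lem:local} gives a scheme that is good for all observables at one state. A second use of the minimax theorem gives a scheme that is good for an average observable at all states.

\begin{lemma}\label{lem:global}
For every probability vector $w$ on $[m]$ and every $\kappa>0$, there is a scheme with $\sum_iw_iG_i(\rho)\le2\epsilon+2\kappa$ for every state $\rho$.
\end{lemma}

\begin{proof}
Two schemes can be mixed with probabilities $\alpha$ and $1-\alpha$. Choose one of the two measurements at random and include the choice in the label. Let $f_i^\pm$ be the function belonging to the chosen scheme, and let $c_i^\pm$ be the weighted average of the two constants. The inequalities~\eqref{eq:valid} are preserved, and each gap is the weighted average of the two gaps.

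Thus the set $Y$ of affine functions $\sum_iw_iG_i$ that arise from schemes is convex. By Lemma~\ref{lem:local}, $\inf_{\phi\in Y}\phi(\sigma)\le2\epsilon+\kappa$ for every $\sigma$. Apply~\eqref{eq:minimax} to $\Psi(\sigma,\phi)=\phi(\sigma)$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $w$ be a probability vector on $[m]$ and let $\gamma,\beta\in(0,1]$. There is a one-round protocol with $O(T\gamma^{-1}\log(4/\beta))$ copies that outputs numbers $L_i,U_i$ with the following property. For every $\rho$ there are $g_1,\dots,g_m\ge0$, not depending on the outcomes, such that $\sum_iw_ig_i\le2(1+\gamma)\epsilon$ and, for each $i$,
\begin{equation}\label{eq:interval}
\Pr\bigl[L_i\le o_i(\rho)\le U_i\ \text{ and }\ U_i-L_i\le g_i\bigr]\ge1-\beta.
\end{equation}
\end{lemma}

\begin{proof}
Take the scheme of Lemma~\ref{lem:global} with $\kappa=\gamma\epsilon/2$. Let $\ell=\ln(4/\beta)$ and repeat its measurement $N=\lceil1152\,T\ell/\gamma\rceil$ times. Write $\bar f$ for the empirical mean of a function $f$. Output
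\[
U_i=c_i^++\lambda\bigl(2\bar f_i^++4\ell/N\bigr),\qquad
L_i=-c_i^--\lambda\bigl(2\bar f_i^-+4\ell/N\bigr).
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, every $f$ with $|f|\le1$ satisfies
\[
\E_\rho e^{\pm f/2}\le\exp\bigl(\pm\tfrac12\E_\rho f+\tfrac14\E_\rho f^2\bigr).
\]
By Markov's inequality, with probability at least $1-2e^{-\ell}$,
\[
2\,\bigl|\bar f-\E_\rho f\bigr|\le\E_\rho f^2+4\ell/N.
\]
This holds for both $f_i^+$ and $f_i^-$ with probability at least $1-\beta$. On that event,~\eqref{eq:valid} gives $L_i\le o_i(\rho)\le U_i$, and
\[
U_i-L_i\le G_i(\rho)+16\lambda\ell/N\le G_i(\rho)+\gamma\epsilon.
\]
Set $g_i=G_i(\rho)+\gamma\epsilon$.
\end{proof}

\subsection{Proof of the round reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with part (b). Let $A_0=[m]$. In round $t$, if $A_{t-1}$ is nonempty, apply Lemma~\ref{lem:round} with $w$ uniform on $A_{t-1}$, with $\gamma=\eta$, and with $\beta=\delta/(mr)$. For every $i\in A_{t-1}$ with
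\[
U_i-L_i\le2(1+\eta)m^{1/r}\epsilon,
\]
output the midpoint $(L_i+U_i)/2$. Let $A_t$ consist of the other elements of $A_{t-1}$.

With probability at least $1-\delta$, the event in~\eqref{eq:interval} holds for every $i$ in every round. Then all outputs have the claimed accuracy. Moreover, every $i\in A_t$ has $g_i>2(1+\eta)m^{1/r}\epsilon$ in round $t$, while the average of $g_i$ over $A_{t-1}$ is at most $2(1+\eta)\epsilon$. Hence $|A_t|<m^{-1/r}|A_{t-1}|$, and no observable remains after $r$ rounds.

For part (a), we let individual intervals fail with a probability that does not depend on $m$. Set
\[
\gamma=\eta/3,\qquad\beta=\gamma/128,\qquad\Lambda=\ln(2m/\delta),\qquad R=\lceil64\Lambda/\gamma\rceil.
\]
Call a round \emph{narrow for $i$} if $U_i-L_i\le2(1+\gamma)^2\epsilon$, and let $n_i$ count the rounds so far that were narrow for $i$. In each of $R$ rounds, apply Lemma~\ref{lem:round} with $w_i$ proportional to $2^{-n_i}$. At the end, output for each $i$ a median of the midpoints from its narrow rounds.

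We first show that every $i$ has many narrow rounds. In each round, Markov's inequality shows that the indices with $g_i\le2(1+\gamma)^2\epsilon$ have total weight at least $\gamma/(1+\gamma)\ge\gamma/2$. The round is narrow for each of them with conditional probability at least $1/2$. Thus the potential $\Phi=\sum_i2^{-n_i}$ is multiplied by at most $1-\gamma/8$ in conditional expectation. With probability at least $1-\delta/2$, its final value satisfies
\[
\Phi\le(2m/\delta)\,e^{-\gamma R/8}\le e^{-7\gamma R/64}.
\]
In that case $n_i\ge7\gamma R/64$ for every $i$.

Next let $b_i$ count the rounds in which $L_i\le o_i(\rho)\le U_i$ fails. Each round fails with conditional probability at most $\beta$, so $\E e^{b_i}\le e^{2\beta R}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every $i$ has
\[
b_i\le2\beta R+\Lambda\le2\gamma R/64.
\]
When both events hold, more than half of the narrow intervals for $i$ contain $o_i(\rho)$. The median therefore has error at most $(1+\gamma)^2\epsilon\le(1+\eta)\epsilon$.
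\end{proof}

\begin{remark}\label{rem:general}
The proof uses only that the unknown object lies in a known compact convex set of finite dimension, and that the targets and outcome probabilities are affine functions of it. Theorem~\ref{thm:main} therefore also holds for states promised to lie in a closed convex set. It holds for linear functionals of a quantum channel, if each experiment uses the channel once and no quantum memory is kept between experiments. It also holds for linear queries to a distribution on a finite set, under sequentially interactive public-coin protocols with local privacy or communication constraints.
\end{remark}

\section{Proof of the lower bounds}

In both constructions, the hard input is indexed by a uniformly random word $x$. We compare the real experiment with an \emph{ideal} experiment, in which the outcome distribution of each measurement in round $t$ depends on $x$ only through the prefix $x_{\le t}$.

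\begin{lemma}\label{lem:coupling}
Suppose that for every round $t$, every value of $x_{<t}$ and every permitted measurement, the real and ideal outcome distributions have total variation distance at most $\xi$ on average over $x_{\ge t}$. Then, for a protocol with at most $N$ copies, the real and ideal joint distributions of $x$ and the history have total variation distance at most $N\xi$.
\end{lemma}

\begin{proof}
Use the same $x$ and the same seed in both experiments, and couple their outcomes optimally until they first disagree. In the ideal experiment, the number and choice of measurements in round $t$ are independent of $x_{\ge t}$ given $x_{<t}$. The probability that the first disagreement occurs in round $t$ is thus at most $\xi$ times the expected number of measurements in that round of the ideal experiment. Sum over $t$.
\end{proof}

\subsection{Restricted measurements}

\begin{proof}[Proof of Theorem~\ref{thm:restricted}]
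Consider the tree of words of length at most $D$ over an alphabet of size $m$. We attach a set $S_v\subseteq[m]$ of size $m/K^{|v|}$ to each node $v$. The root receives $[m]$. Divide the children of each internal node $u$ into groups of $K$. The sets in each group form an independent uniformly random partition of $S_u$ into $K$ equal parts. Each leaf $x$ receives a singleton $\{i(x)\}$. For a uniformly random leaf $x$ below $v$, the index $i(x)$ is uniform on $S_v$, whatever the partitions are.

Let the leaves index an orthonormal basis, and let $O_i$ project onto the leaves with $i(x)=i$. The class $\cM$ contains the measurements $\{O_i,I-O_i\}$ and one measurement $M_u$ for each internal node $u$. On a leaf below $u$, the measurement $M_u$ reports the child of $u$ that leads to that leaf. On every other leaf it reports $\perp$.

\medskip\noindent\emph{Choosing the partitions.}
Put $h=\lceil4K\ln(2m^{D+1})\rceil$. Fix a set $V$ of at most $h$ nonroot nodes and a set $J$ of $h$ indices, and let $Z=\sum_{v\in V}|S_v\cap J|$. Reveal the partitions from the root downward. A group containing $k$ nodes of $V$ contributes a hypergeometric variable $Z'$ of conditional mean at most $kh/K$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial~\cite[Theorem 4]{Hoe63}, so conditionally $\E2^{Z'}\le e^{kh/K}$. Hence $\E2^Z\le e^{h^2/K}$ and
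\[
\Pr[Z>2h^2/K]\le(e/4)^{h^2/K}\le e^{-h^2/(3K)}.
\]
There are at most $(2m^{D+1})^h$ pairs $(V,J)$, so we can fix partitions for which $Z\le2h^2/K$ always.

A vector $q$ on the nonroot nodes with $0\le q_v\le1/h$ and $\sum_vq_v\le1$ is a convex combination of vectors $\one_V/h$ with $|V|\le h$. For every such $q$, it follows that
\begin{equation}\label{eq:sampler}
\text{fewer than $h$ indices $i$ satisfy }\ \sum_vq_v\one[i\in S_v]>2/K.
\end{equation}

\medskip\noindent\emph{The adaptive protocol.}
Let $\rho$ be any state, let $p(v)$ be its total mass on the leaves below $v$, and put $\tau=1/(8hDK)$. We \emph{visit} nodes starting from the root. At a visited internal node $u$, repeat $M_u$ to estimate, to error $\tau$, the mass $p(v)$ of every child $v$ and the sums
\[
\sum_{v\text{ child of }u}p(v)\one[i\in S_v],\qquad i\in[m].
\]
Then visit the children whose estimated mass exceeds $3/(4h)$.

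Suppose that all estimates are accurate. Visited nodes have mass at least $1/(2h)$, so there are at most $2h$ at each depth. Let the \emph{frontier} consist of the unvisited children of visited nodes. Their masses are at most $1/h$ and sum to at most $1$. Define
\[
F_i=\sum_{v\text{ in the frontier}}p(v)\one[i\in S_v].
\]
To estimate $F_i$, add the estimated sums over all visited internal nodes and subtract the terms of the visited nonroot nodes. This uses at most $4hD$ estimates, so the error is at most $1/(2K)$.

Finally, measure $O_i$ directly to error $3/K$ if the estimate of $F_i$ exceeds $5/(2K)$, or if $i=i(x)$ for a visited leaf $x$. By~\eqref{eq:sampler}, at most $3h$ indices qualify. Every other index has $o_i(\rho)\le F_i\le3/K$, and we output $0$ for it. The protocol aborts if any of these size bounds fails. By Hoeffding's inequality and a union bound, $\poly(K,\log m)$ copies make all estimates accurate with probability at least $2/3$.

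\medskip\noindent\emph{The lower bound.}
Let $\rho=|x\rangle\langle x|$ for a uniformly random leaf $x$. In round $t$ of the ideal experiment, answer $M_u$ truthfully if $|u|<t$ and with $\perp$ otherwise. Answer every measurement of $O_i$ with the outcome $I-O_i$. Given $x_{<t}$, an answer of the first kind is wrong with probability at most $1/m$, and an answer of the second kind with probability at most $K^{t-1}/m$. So Lemma~\ref{lem:coupling} applies with $\xi=K^{r-1}/m$.

Estimates with error $1/3$ identify $i(x)$. The ideal history depends only on $x_{\le r}$, so it identifies $i(x)$ with probability at most $K^r/m\le1/8$. Thus a successful protocol with $N$ copies has $2/3\le1/8+NK^{r-1}/m$, which proves the bound.
\end{proof}

\subsection{Arbitrary single-copy measurements}

We now prove Theorem~\ref{thm:unrestricted}. The observables are the leaves of a tree of nested subspaces. Each level encodes $b$ new bits but reduces the dimension by only a constant factor.

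Let $s$ be the least integer with $\mu:=(3/4)^{s/2}\le\epsilon/8$. Put
\[
k=16b,\qquad B=2^b,\qquad n=8sb+3sr,\qquad d_j=2^{n-sj}\quad(0\le j\le r).
\]
Choose a set $\cC\subseteq\{\pm k^{-1/2}\}^k$ of $B$ vectors with pairwise inner products at most $1/2$. Such a set exists because a random pair violates the condition with probability at most $e^{-k/8}<B^{-2}$. Let $\Gamma_1,\dots,\Gamma_k$ be pairwise anticommuting Pauli strings on $8b$ qubits, and write $\Gamma(a)=\sum_ja_j\Gamma_j$. For $a\in\cC$, define
\[
\Pi_a=\Bigl(\frac{I+\Gamma(a)}2\Bigr)^{\otimes s}.
\]
For $j<r$, we let $\Pi_a$ act on the first $8sb$ qubits of $\mathbb C^{d_j}$, where it is a projector of rank $d_{j+1}$. The relation $\Gamma(a)\Gamma(a')+\Gamma(a')\Gamma(a)=2\langle a,a'\rangle I$ gives
\[
\Pi_a\Pi_{a'}\Pi_a=\Bigl(\frac{1+\langle a,a'\rangle}2\Bigr)^s\Pi_a.
\]
Hence $\|\Pi_a\Pi_{a'}\|\le\mu$ for $a\ne a'$.

Fix maps $J_{j,a}:\mathbb C^{d_j}\to\mathbb C^{d_{j+1}}$ with $J_{j,a}^\dagger J_{j,a}=\Pi_a$ and $J_{j,a}J_{j,a}^\dagger=I$. For each nonempty word $v$ over $\cC$ of length at most $r$, let $V_v$ be a unitary on $\mathbb C^{d_{|v|}}$, to be chosen below. Define
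\[
W_\emptyset=I,\qquad W_{ua}=V_{ua}J_{|u|,a}W_u,\qquad O_u=W_u^\dagger W_u,\qquad\sigma_u=O_u/d_{|u|}.
\]
Then $O_u$ is a projector of rank $d_{|u|}$, and $O_{ua}=W_u^\dagger\Pi_aW_u\preceq O_u$. The observables of the theorem are the $O_x$ with $x\in\cC^r$. Considering the first position at which two words differ shows that
\begin{equation}\label{eq:overlap}
\|O_uO_v\|\le\mu\qquad\text{for distinct words $u,v$ of equal length.}
\end{equation}

\begin{lemma}\label{lem:search}
For any choice of the unitaries and any $b\ge\log r$, there is an $r$-round protocol that estimates these observables to error $\epsilon$ with $O_\epsilon(rb^{s+1})$ copies.
\end{lemma}

\begin{proof}
Given a word $u$, we can estimate $\tr(O_{ua}\rho)$ for all $a$ with one randomized measurement. First measure $\{O_u,I-O_u\}$. If the outcome is $I-O_u$, set $Y_a=0$ for all $a$. Otherwise apply $W_u$, and on the $l$th block of $8b$ qubits measure $\Gamma_{j_l}$ for an independent uniform $j_l\in[k]$. If the results are $z_1,\dots,z_s\in\{\pm1\}$, set
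\[
Y_a=\prod_{l=1}^s\frac{1+ka_{j_l}z_l}2.
\]
Then $\E Y_a=\tr(O_{ua}\rho)$ and $|Y_a|\le k^{s/2}$. Thus $O_\epsilon(b^{s+1})$ repetitions estimate all $B$ values to error $\epsilon/4$, except with probability $\epsilon/(24r)$.

Start with a list containing the empty word. In each round, apply this procedure to every word in the list, and replace the list by the children whose estimates exceed $\epsilon/2$. Suppose that all estimates are accurate. The norm of a sum of projectors $O_u$ equals the norm of the block matrix $(O_uO_v)_{u,v}$. By~\eqref{eq:overlap}, each list $L$ therefore satisfies
\[
|L|\,\epsilon/4\le\Bigl\|\sum_{u\in L}O_u\Bigr\|\le1+|L|\mu,
\]
so $|L|\le8/\epsilon$. The protocol aborts if this bound fails. A discarded word has expectation at most $3\epsilon/4$, and so do all its extensions. We output the estimates for the final list and $0$ for all other observables. The total failure probability is at most $1/3$.
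\end{proof}

The next lemma says that a measurement chosen with knowledge of $x_{<t}$ sees almost nothing beyond $x_t$.

\begin{lemma}\label{lem:hide}
Let $b\ge C\log r$, with $C$ sufficiently large in terms of $\epsilon$. The unitaries can be chosen so that for all $1\le t<r$, all $u\in\cC^{t-1}$ and every POVM $M$,
\[
\E_x\,\TV\bigl(p^M_{\sigma_x},\,p^M_{\sigma_{x_{\le t}}}\bigr)\le2^{-b/5},
\]
where $x\in\cC^r$ is a uniformly random extension of $u$.
\end{lemma}

\begin{proof}
Choose the $V_v$ independently from Haar measure. For $|v|<r$ and $a\in\cC$, put
\[
X_{v,a}=W_v^\dagger(\Pi_a-2^{-s}I)W_v,\qquad\text{so that}\qquad\sigma_{va}-\sigma_v=X_{v,a}/d_{|v|+1}.
\]
We use two standard facts. First, for a traceless Hermitian $d\times d$ matrix $H$ with $\|H\|\le1$ and a Haar unitary $V$,
\[
\E\,(V^\dagger HV)^{\otimes2}=\frac{\tr H^2}{d^2-1}\Bigl(\mathrm{SWAP}-\frac Id\Bigr),
\]
which has norm at most $2/d$. Second, by the matrix Hoeffding inequality~\cite[Theorem 1.3]{Tro12}, the average of $L$ independent, centered, Hermitian $d\times d$ matrices of norm at most $2$ has norm exceeding $\theta$ with probability at most $2d\,e^{-L\theta^2/32}$.

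Fix $u$, a letter $a$, and $j\ge1$ with $|u|+j<r$. Let $\E_v$ denote the average over the $B^j$ extensions of $u$ by $j$ letters. Conditioned on the unitaries of all shorter words, the matrices $X_{v,a}^{\otimes2}$ are independent. They have norm at most $1$, and their means have norm at most $2/d_r$. There are at most $rm$ triples $(u,a,j)$. By a union bound, we can fix unitaries such that for all triples
\[
\bigl\|\E_vX_{v,a}^{\otimes2}\bigr\|\le\frac2{d_r}+\sqrt{\frac\zeta{B^j}},\qquad\text{where }\zeta=32\ln(4^{n+1}rm)=O_\epsilon(br).
\]
By Cauchy--Schwarz, every unit vector $\psi$ then satisfies
\[
\E_v\bigl|\langle\psi|X_{v,a}|\psi\rangle\bigr|\le(2/d_r)^{1/2}+\zeta^{1/4}B^{-j/4}.
\]

Now fix $M$. Each $X_{v,a}$ is supported on the range of $O_u$. Decompose the matrices $O_uM_yO_u$ into weighted rank-one projectors. The weights sum to $d_{|u|}$, so
\[
\E_v\sum_y\bigl|\tr\bigl(M_y(\sigma_{va}-\sigma_v)\bigr)\bigr|
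\le2^{s(j+1)}\Bigl((2/d_r)^{1/2}+\zeta^{1/4}B^{-j/4}\Bigr).
\]
The difference $\sigma_x-\sigma_{x_{\le t}}$ telescopes into one such term for each $j=1,\dots,r-t$. Recall that $d_r=2^{8sb+2sr}$. For large $C$ we have $2^sB^{-1/4}\le1/2$, and the sum over $j$ is at most
\[
3\cdot2^{-4sb}+2\cdot4^s\zeta^{1/4}\,2^{-b/4}.
\]
This is at most $2^{-b/5}$ when $b\ge C\log r$ and $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unrestricted}]
Fix the unitaries of Lemma~\ref{lem:hide}. The upper bound is Lemma~\ref{lem:search}. For the lower bound, run a protocol with $r-1$ rounds and $N$ copies on $\sigma_x$, with $x$ uniform in $\cC^r$. In the ideal experiment, round $t$ receives copies of $\sigma_{x_{\le t}}$ instead. Lemma~\ref{lem:coupling} applies with $\xi=2^{-b/5}$.

We have $\tr(O_x\sigma_x)=1$, while~\eqref{eq:overlap} gives $\tr(O_{x'}\sigma_x)\le\mu^2<1/3$ for $x'\ne x$. Estimates with error $1/3$ therefore identify $x$. The ideal history is independent of $x_r$, so it identifies $x$ with probability at most $1/B$. Hence $2/3\le1/B+N2^{-b/5}$, and $N\ge2^{b/5}/2$.
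\end{proof}

\section{Discussion}

We have shown that $O(\log m)$ rounds match full adaptivity in single-copy shadow tomography, up to a factor $O(\log m)$ in copies and any fixed factor greater than $1$ in error. For unrestricted measurements, a factor $\log\log m$ separates our upper and lower bounds on the number of rounds. The obstruction in Theorem~\ref{thm:restricted} is that each round eliminates only a constant fraction of the relevant observables. Can this happen when all single-copy measurements are permitted? Alternatively, do $r$ rounds then always achieve error $O(\epsilon)$ with $m^{O(1/r)}\poly(T,\log m)$ copies?

Our argument does not cover joint measurements on $\rho\otimes\rho$, which is the setting of~\cite{CGZ24}, because their outcome probabilities are not affine in $\rho$. It remains open whether polylogarithmically many rounds always suffice for unrestricted two-copy measurements.

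Finally, the schemes of Lemma~\ref{lem:global} come from the minimax theorem and may be expensive to find. It would be useful to identify families of observables and measurements for which they can be computed and evaluated efficiently.

\end{document}
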